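\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\wopt}{\mathbf{w}_{\star}}
\newcommand{\gopt}{\gamma_{\star}}
\newcommand{\sphere}{\mathbb{S}_{m-1}}
\newcommand{\slope}{|\nabla f|}

\title{Bounding bias via margin by adding two classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a linearly separable sample in a euclidean ball of radius $R$ about the origin. Write $\gamma(\w)$ for the margin of a unit vector $\w$, and let $\wopt$ achieve the largest margin $\gopt$. Dohmatob (2020) proved a nonsmooth Kurdyka-\L{}ojasiewicz (KL) inequality with exponent $1/2$ for the margin, and derived from it the bounds $(\gopt-\gamma(\w))/R\le\|\w-\wopt\|\le2\sqrt{(\gopt-\gamma(\w))/\gopt}$. We prove the upper bound in two lines. The sum $\w+\wopt$ has unnormalized margin at least $\gamma(\w)+\gopt$, so it must be long, and then $\w-\wopt$ is short by the parallelogram law. No duality, optimality condition or limit is involved. The KL inequality follows from the same observation, applied to $\w+t\wopt$ for small $t$. Both proofs start from the definitions and invoke no result from convex or nonsmooth analysis.
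\end{abstract}

\section{Introduction}

We work in $\mathbb R^m$ with its usual inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and unit sphere $\sphere$. Fix examples $\x_1,\dots,\x_n\in\mathbb R^m$ with labels $y_1,\dots,y_n\in\{\pm1\}$, and put $R:=\max_i\|\x_i\|$. It will be useful to define the \emph{margin} for vectors of any length:
\[
\gamma(\bv):=\min_{1\le i\le n}y_i\langle\x_i,\bv\rangle,\qquad\bv\in\mathbb R^m.
\]
Let $\wopt$ be a maximizer of this continuous function on $\sphere$, and set $\gopt:=\gamma(\wopt)$. Our only hypothesis is separability, that is, $\gopt>0$. The \emph{bias} of a unit vector $\w$ is $\|\w-\wopt\|$, and its \emph{margin deficit} is $\gopt-\gamma(\w)$.

\subsection{Summary of main contributions}

We give short proofs of both main theorems of \citet{dohmatob}. They come from one inequality (Lemma~\ref{lm:sum}), valid for all $\w\in\sphere$ and $t\ge0$:
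\[
\gamma(\w)+t\gopt\;\le\;\gamma(\w+t\wopt)\;\le\;\gopt\|\w+t\wopt\|.
\]
\begin{itemize}
\item Letting $t\to0$ gives the KL inequality (Theorem~\ref{thm:kl}), with the constant of the original proof. The slope is estimated along one explicit curve, so no subdifferential is needed.
\item Taking $t=1$ bounds the bias by the margin deficit (Theorem~\ref{thm:bias}), with the original constant $2$, for every unit vector. This proof is independent of Theorem~\ref{thm:kl}.
\end{itemize}
In addition, letting $t\to\infty$ replaces the constant $2$ by its best value $\sqrt2$ (Proposition~\ref{prop:sharp}).

\subsection{Related works}

Convergence of gradient descent to the direction $\wopt$ was established by \citet{soudry}. The bounds of \citet{dohmatob} apply to any algorithm, and their proof has three stages. The Fr\'echet subdifferential of the negative margin on the sphere is described by a sum rule, a max rule and a normal cone formula. A lower bound on subgradients is then transferred to the strong slope. Lastly, the error bound theorem of \citet{aze} turns the slope estimate into a distance estimate. Recently, \citet{chen} obtained the KL exponent $1/2$ for all piecewise affine functions on the sphere. Their result is local, and rests on limiting subdifferentials and a decomposition into polyhedral cells.

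For the bias bound alone, two shorter arguments can be extracted from analyses of particular algorithms. The first uses duality. The vector $\gopt\wopt$ is the point of the convex hull of the $y_i\x_i$ closest to the origin, and therefore $\gamma(\w)\le\gopt\langle\w,\wopt\rangle$. See \citet[Proposition~1]{ramdas} for the duality, and \citet{ji} for a smoothed form of this step. The second uses the strongly convex function $\frac12\|\bv\|^2-\gamma(\bv)$, which is minimized at $\gopt\wopt$ and grows quadratically away from that point; see the proofs of \citet[Theorem~4]{ramdas} and \citet[Theorem~1]{wang}. Either argument yields the constant $\sqrt2$, so we do not claim that constant as new. Each introduces an auxiliary optimization problem, identifies its solution, and applies a minimax theorem or an optimality property to it. Our proof of Theorem~\ref{thm:bias} omits all three steps: it compares $\wopt$ with a single competitor.

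The ingredients we use are classical. Averaging two maximizers is the standard way to show that $\wopt$ is unique (e.g.\ \citealp[Appendix~B.5]{sun}). Our proof of Theorem~\ref{thm:bias} makes that argument quantitative, using the parallelogram law as in the Hilbert projection theorem and in the uniform convexity of \citet{clarkson}. Raising the margin by adding a multiple of $\wopt$ appears in the proof of a Hoffman-type bound by \citet[Theorem~3]{ramdas}. Our contribution is the observation that this device suffices for both theorems, with no loss in the constants.

\section{Main results}

\subsection{Preliminaries on slopes}

These notions are needed only for Theorem~\ref{thm:kl}. Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. At a point $\w$ where $f$ is finite, its \emph{strong slope} \citep{degiorgi} is
\[
\slope(\w):=\limsup_{\w'\to\w}\frac{(f(\w)-f(\w'))_+}{\|\w-\w'\|}.
\]

\begin{df}[KL inequality]
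We say that $f$ satisfies a KL inequality around $\w_0$, with exponent $\theta>0$, constant $\kappa>0$ and range $\nu>0$, if
\[
\slope(\w)\ge\kappa\,(f(\w)-f(\w_0))^{1-\theta}
\quad\text{whenever}\quad 0<f(\w)-f(\w_0)<\nu.
\]
\end{df}
This is the definition in \citet{dohmatob}, where $\kappa$ is written $\alpha/\theta$.

\subsection{Statement of main results}

\begin{thm}[KL inequality; \citealp{dohmatob}]\label{thm:kl}
Let $f$ equal $-\gamma$ on $\sphere$ and $+\infty$ elsewhere. If $\w\in\sphere$ and $|\gamma(\w)|<\gopt$, then
\begin{equation}\label{eq:slope}
\slope(\w)\ge\sqrt{\gopt^2-\gamma(\w)^2}.
\end{equation}
In particular, $f$ satisfies a KL inequality around $\wopt$ with $\theta=1/2$, $\kappa=\sqrt{\gopt}$ and $\nu=\gopt$.
\end{thm}

The original proof derives the same $\kappa$. It corresponds to $\alpha=\sqrt{\gopt}/2$; the modulus printed there is the reciprocal of this number.

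\begin{thm}[Bias versus margin; \citealp{dohmatob}]\label{thm:bias}
All $\w\in\sphere$ satisfy
\begin{equation}\label{eq:bias}
\frac{\gopt-\gamma(\w)}{R}\le\|\w-\wopt\|\le2\sqrt{\frac{\gopt-\gamma(\w)}{\gopt}}.
\end{equation}
\end{thm}

\begin{rmk}
The vector $\w$ need not separate the data. Uniqueness of $\wopt$ is not assumed; it follows from \eqref{eq:bias}.
\end{rmk}

\begin{prop}[Best constant]\label{prop:sharp}
The upper bound in \eqref{eq:bias} holds with $\sqrt2$ in place of $2$.
\end{prop}

Neither Proposition~\ref{prop:sharp} nor \eqref{eq:slope} can be improved. Take the single example $\x_1=(1,0)$ with $y_1=1$, so that $\wopt=(1,0)$ and $\gopt=1$. For $\w=(\cos\phi,\sin\phi)$ we have
\[
\gamma(\w)=\cos\phi,\qquad\|\w-\wopt\|^2=2(1-\cos\phi),\qquad\slope(\w)=|\sin\phi|,
\]
so both bounds are equalities. \citet{dohmatob} uses the case $\phi=\pi/2$ to assert that the constant $2$ is tight, but the distance in that case is $\sqrt2$.

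\section{Proof of main results}

\begin{lm}\label{lm:sum}
For all $\w\in\sphere$ and $t\ge0$,
\begin{equation}\label{eq:sum}
\gamma(\w)+t\gopt\le\gamma(\w+t\wopt)\le\gopt\|\w+t\wopt\|.
\end{equation}
\end{lm}

\begin{proof}
For each $i$ we have $y_i\langle\x_i,\w\rangle\ge\gamma(\w)$ and $y_i\langle\x_i,\wopt\rangle\ge\gopt$, which gives the first inequality. For the second, $\gamma(\bv)=\|\bv\|\,\gamma(\bv/\|\bv\|)\le\gopt\|\bv\|$ when $\bv\ne0$, and $\gamma(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Put $g:=\gamma(\w)$, $c:=\langle\w,\wopt\rangle$ and $s:=\|\wopt-c\w\|=\sqrt{1-c^2}$. We have $\w\ne\wopt$ because $g<\gopt$, and $\w\ne-\wopt$ by \eqref{eq:sum} with $t=1$, because $g+\gopt>0$. Thus $s>0$.

Move from $\w$ towards $\wopt$ through the unit vectors $\w_t:=(\w+t\wopt)/\|\w+t\wopt\|$. As $t\downarrow0$ we have $\|\w+t\wopt\|^{-1}=1-ct+O(t^2)$. Using the first inequality in \eqref{eq:sum}, we get
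\begin{align*}
\w_t-\w&=t(\wopt-c\w)+O(t^2),\\
f(\w)-f(\w_t)&\ge\frac{g+t\gopt}{\|\w+t\wopt\|}-g=t(\gopt-cg)+O(t^2).
\end{align*}
Hence
\[
\slope(\w)\ge\frac{\gopt-cg}{s}\ge\sqrt{\gopt^2-g^2}.
\]
The last step is the Cauchy-Schwarz inequality $cg+s\sqrt{\gopt^2-g^2}\le\gopt$ for the unit vector $(c,s)\in\mathbb R^2$. This proves \eqref{eq:slope}.

Finally, if $0<f(\w)-f(\wopt)<\gopt$, then $\w\in\sphere$ and $0<g<\gopt$. So \eqref{eq:slope} applies, and $\gopt^2-g^2\ge\gopt(\gopt-g)=\gopt\,(f(\w)-f(\wopt))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
By \eqref{eq:sum} with $t=1$, the length $a:=\|\w+\wopt\|$ is at least $1+\gamma(\w)/\gopt$. The parallelogram law and $(a-2)^2\ge0$ give the upper bound:
\[
\|\w-\wopt\|^2=4-a^2\le4(2-a)\le4\,\frac{\gopt-\gamma(\w)}{\gopt}.
\]
For the lower bound, choose $i$ with $y_i\langle\x_i,\w\rangle=\gamma(\w)$. Then
\[
\gopt-\gamma(\w)\le y_i\langle\x_i,\wopt-\w\rangle\le R\,\|\w-\wopt\|.\qedhere
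\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $c:=\langle\w,\wopt\rangle$. By \eqref{eq:sum}, $\gamma(\w)/\gopt\le\sqrt{t^2+2ct+1}-t$ for all $t\ge0$, and the right side tends to $c$ as $t\to\infty$. Hence $\|\w-\wopt\|^2=2(1-c)\le2(\gopt-\gamma(\w))/\gopt$.
\end{proof}

\section{Concluding remarks}

Lemma~\ref{lm:sum} uses only that $\gamma$ is superadditive and positively homogeneous, and attains a positive maximum on the unit sphere. Theorem~\ref{thm:kl} and the upper bounds on the bias therefore hold, with the same proofs, for any real-valued function with these properties on a real Hilbert space. In particular, the finiteness of the sample plays no role.

The lemma also holds for an arbitrary norm, once $\wopt$ and $\gopt$ are defined on its unit sphere. Let $\delta(\varepsilon)$ be the modulus of convexity of the norm, that is, the infimum of $1-\|\bu+\bv\|/2$ over unit vectors with $\|\bu-\bv\|\ge\varepsilon$. The case $t=1$ then gives
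\[
\delta(\|\w-\wopt\|)\le\frac{\gopt-\gamma(\w)}{2\gopt}
\]
for every unit vector $\w$. Thus margin rates give bias rates in every uniformly convex norm.

\begin{thebibliography}{99}

\bibitem[Az\'e and Corvellec(2017)]{aze}
Az\'e, D. and Corvellec, J.-N. (2017).
Nonlinear error bounds via a change of function.
\emph{Journal of Optimization Theory and Applications}, 172.

\bibitem[Chen et~al.(2026)]{chen}
Chen, Y., Pan, S., and Qi, A. (2026).
Explicit KL exponents for PLQ functions on the sphere.
arXiv:2611.32392.

\bibitem[Clarkson(1936)]{clarkson}
Clarkson, J.~A. (1936).
Uniformly convex spaces.
\emph{Transactions of the American Mathematical Society}, 40:396--414.

\bibitem[De~Giorgi et~al.(1980)]{degiorgi}
De~Giorgi, E., Marino, A., and Tosques, M. (1980).
Problemi di evoluzione in spazi metrici e curve di massima pendenza.
\emph{Atti della Accademia Nazionale dei Lincei, Rendiconti}, 68(3):180--187.

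\bibitem[Dohmatob(2020)]{dohmatob}
Dohmatob, E. (2020).
Implicit bias of any algorithm: bounding bias via margin.
arXiv:2011.06550.

\bibitem[Ji and Telgarsky(2021)]{ji}
Ji, Z. and Telgarsky, M. (2021).
Characterizing the implicit bias via a primal-dual analysis.
In \emph{Algorithmic Learning Theory}. arXiv:1906.04540.

\bibitem[Ramdas and Pe\~na(2014)]{ramdas}
Ramdas, A. and Pe\~na, J. (2014).
Towards a deeper geometric, analytic and algorithmic understanding of margins.
arXiv:1406.5311.

\bibitem[Soudry et~al.(2017)]{soudry}
Soudry, D., Hoffer, E., Shpigel Nacson, M., Gunasekar, S., and Srebro, N. (2017).
The implicit bias of gradient descent on separable data.
arXiv:1710.10345.

\bibitem[Sun et~al.(2022)]{sun}
Sun, H., Ahn, K., Thrampoulidis, C., and Azizan, N. (2022).
Mirror descent maximizes generalized margin and can be implemented efficiently.
arXiv:2205.12808.

\bibitem[Wang et~al.(2023)]{wang}
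Wang, G., Hu, Z., Gentile, C., Muthukumar, V., and Abernethy, J. (2023).
Faster margin maximization rates for generic and adversarially robust optimization methods.
arXiv:2305.17544.

\end{thebibliography}

\end{document}
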